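\documentclass[11pt]{article}

\usepackage{mathtools,amsmath,amsthm,amssymb,enumitem,microtype}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.22in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\half}{\frac{1}{2}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Proof of the Matrix Hardy-Littlewood-P\'olya Rearrangement Inequality and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By computing the determinant of a common upper bound of two matrices, we give a short proof of Yue's rearrangement inequality for positive definite matrices. The computation yields the lower bound, and the upper bound follows from the lower one by scalar arithmetic. Neither matrix calculus nor majorization is used. The same proof works in every Euclidean Jordan algebra, which answers a question of Yue.
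\end{abstract}

\section{Introduction}

The rearrangement inequality of Hardy, Littlewood and P\'olya~\cite{HLP} says that the inner product of two real vectors is largest when their entries are sorted in the same order and smallest when they are sorted in opposite orders. London~\cite{London} extended it to sums of convex functions of the entrywise products, and Carlen and Lieb~\cite{CL} obtained versions for traces of matrix powers. Both directions are combined in the following theorem, where $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue.

\begin{thm}[{Yue~\cite[Theorem~3]{Yue}}]\label{thm:Yue}
Suppose that $f:\RR_{++}\to\RR$ is differentiable and that $sf'(s)$ is non-decreasing in $s$. Then, all positive definite $A,B\in\RR^{n\times n}$ satisfy
\begin{equation}\label{ineq:main}
\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{n-i+1}(B)\big)\le \sum_{i=1}^n f\big(\lambda_i(B^{\half}AB^{\half})\big)\le \sum_{i=1}^n f\big(\lambda_i(A)\lambda_i(B)\big).
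\end{equation}
Positive semidefinite $A,B$ are allowed when $f$ is also defined and right-continuous at $0$.
\end{thm}

Yue's proof optimizes the middle sum over the orthogonal group. It perturbs $A$, $B$ and $f$, differentiates a spectral function, shows that the matrices commute at an optimum, and ends with a rearrangement inequality for vectors.

A shorter proof can be assembled from the literature. Call $f:\RR_{++}\to\RR$ \emph{convex in $\log s$} if $x\mapsto f(e^x)$ is convex on $\RR$. The functions in Theorem~\ref{thm:Yue} have this property, because the derivative of $f(e^x)$ is $e^xf'(e^x)$. One can therefore appeal to the following classical result, which we quote only for comparison.

\begin{thm}[{Gel'fand-Naimark, Lidskii; see \cite[Section~III.4]{Bhatia}}]\label{thm:GN}
For positive definite $A,B\in\RR^{n\times n}$ and any $k$-element set $J\subseteq\{1,\dots,n\}$,
\[
\prod_{i\in J}\lambda_i(B^{\half}AB^{\half})\le\prod_{i\in J}\lambda_i(A)\prod_{i=1}^k\lambda_i(B).
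\]
\end{thm}

The simplest earlier route to \eqref{ineq:main} that we know has three stages. First, Theorem~\ref{thm:GN} is proved by the method of Li and Mathias~\cite{LM}, which splits a matrix at its $k$-th eigenvalue. Second, it is specialized in two ways to give two log-majorization relations. Third, these relations are turned into inequalities for convex functions by the theorem of Hardy-Littlewood-P\'olya and Karamata~\cite{HLP,Karamata}.

Our contribution is a direct proof that needs neither Theorem~\ref{thm:GN} nor the theorem of Hardy-Littlewood-P\'olya and Karamata. We prove Theorem~\ref{thm:Yue} in the following form, as differentiability plays no role.

\begin{thm}\label{thm:main}
If $f:\RR_{++}\to\RR$ is convex in $\log s$, then \eqref{ineq:main} holds for all positive definite $A,B\in\RR^{n\times n}$. Positive semidefinite $A,B$ are allowed when $f$ is also defined and right-continuous at $0$.
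\end{thm}

The saving comes from removing a round trip. The first stage above cuts a spectrum at a threshold in order to bound products of $k$ eigenvalues. The third stage amounts to converting such bounds back into statements about thresholds, namely inequalities for the functions $\max\{\log(s/r),0\}$. We work with these functions from the start, so no index sets, partial products or majorization relations appear. For them, the lower bound in \eqref{ineq:main} is a single determinant comparison. The upper bound then follows from the lower bound and an explicit choice of one scalar.

The individual tools are not new. Truncating a spectrum and then combining eigenvalue monotonicity with the determinant is the idea of Li and Mathias~\cite{LM}. Comparing two objects through a common upper bound is how Crandall and Tartar~\cite{CT} show that maps preserving order and integral are nonexpansive in $L^1$. An additive matrix version of that argument, with the trace in place of the determinant, appears in the proof of Fannes' inequality in \cite[Chapter~11]{NC}. The piecewise linear reduction in Lemma~\ref{lem:hinge} is standard and goes back to Hardy, Littlewood and P\'olya. What we add is the way these tools are combined to reach \eqref{ineq:main}.

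Section~\ref{sec:prelim} records the two elementary facts that we use. Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main} and a version for rectangular matrices. Section~\ref{sec:app} gives applications to Euclidean Jordan algebras (Section~\ref{subsec:EJA}) and to affine-invariant distances (Section~\ref{subsec:dist}).

\subsection{Notation}
We write $\RR_{++}=(0,\infty)$ and $\log_+s=\max\{\log s,0\}$. The cone of $n\times n$ positive definite matrices is $\PP_n$, and $I$ is the identity matrix. For symmetric $X,Y$, the relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in descending order. Unless indicated otherwise, $i$ runs from $1$ to $n$.

\section{Auxiliary Results}\label{sec:prelim}

The only eigenvalue inequality that we need is Weyl's monotonicity principle.

\begin{prop}[{Weyl; see \cite[Corollary~III.2.3]{Bhatia}}]\label{prop:Weyl}
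If $X\succeq Y$, then $\lambda_i(X)\ge\lambda_i(Y)$ for every $i$.
\end{prop}

\noindent Indeed, counting dimensions gives a unit vector $v$ lying both in the span of the first $i$ eigenvectors of $Y$ and in the span of the last $n-i+1$ eigenvectors of $X$. Then, $\lambda_i(X)\ge v^\top Xv\ge v^\top Yv\ge\lambda_i(Y)$.

The second fact is linear interpolation in the variable $\log s$.

\begin{lem}\label{lem:hinge}
Let $f$ be convex in $\log s$ and let $S\subset\RR_{++}$ be finite. Then, there are $\alpha,\beta\in\RR$ and $\gamma_r\ge0$ such that
\[
f(s)=\alpha+\beta\log s+\sum_{r\in S}\gamma_r\log_+(s/r)\quad\forall s\in S.
\]
\end{lem}

\begin{proof}
Join consecutive points $(\log r,f(r))$, $r\in S$, by line segments. Let $\alpha+\beta x$ describe the first segment (or a line through the point, if there is only one). Let $\gamma_r$ be the jump in slope at an interior node $\log r$, and let $\gamma_r=0$ at the endpoints. The jumps are non-negative by convexity.
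\end{proof}

\section{Main Results}\label{sec:main}

We can now give the proof in full.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A,B\in\PP_n$ and $C=B^{\half}AB^{\half}$, with eigenvalues $a_i$, $b_i$ and $c_i$ in descending order. The three lists $(a_ib_{n-i+1})$, $(c_i)$ and $(a_ib_i)$ all have product $\det A\det B$, so $\alpha+\beta\log s$ has the same sum over each. By Lemma~\ref{lem:hinge}, with $S$ the set of their entries, it suffices to treat $f(s)=\log_+(s/r)$. Replacing $A$ by $A/r$, we may take $f=\log_+$.

\medskip
\noindent\emph{Lower bound.} Let $\hat C$ be the matrix with the same eigenvectors as $C$ and with eigenvalues $\max\{c_i,1\}$. Since $\hat C\succeq C$ and $\hat C\succeq I$, the matrix $M=B^{-\half}\hat CB^{-\half}$ satisfies $M\succeq A$ and $M\succeq B^{-1}$. By Proposition~\ref{prop:Weyl},
\[
\prod_i\max\Big\{a_i,\frac{1}{b_{n-i+1}}\Big\}\le\det M=\frac{1}{\det B}\prod_i\max\{c_i,1\}.
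\]
Multiplying by $\det B=\prod_i b_{n-i+1}$ and taking logarithms, we get
\begin{equation}\label{ineq:lower}
\sum_i\log_+(a_ib_{n-i+1})\le\sum_i\log_+c_i .
\end{equation}

\noindent\emph{Upper bound.} Let $t=\max_j\min\{a_j,1/b_j\}$. Then, $t$ lies between $a_i$ and $1/b_i$ for every $i$, because $a_j\le a_i$ for $j\ge i$ and $1/b_j\le1/b_i$ for $j\le i$. Hence, $a_i/t$ and $tb_i$ are both at least $1$ or both at most $1$. It follows that
\[
\sum_i\log_+c_i\le\sum_i\Big(\log_+\frac{c_i}{tb_i}+\log_+(tb_i)\Big)\le\sum_i\Big(\log_+\frac{a_i}{t}+\log_+(tb_i)\Big)=\sum_i\log_+(a_ib_i).
\]
The first inequality is $\log_+(xy)\le\log_+x+\log_+y$. The second is \eqref{ineq:lower} for the pair $\big(C,(tB)^{-1}\big)$ in place of $(A,B)$, since $(tB)^{-\half}C(tB)^{-\half}=A/t$ and $\lambda_{n-i+1}\big((tB)^{-1}\big)=1/(tb_i)$.

\medskip
For positive semidefinite $A,B$, apply \eqref{ineq:main} to $A+\epsilon I$ and $B+\epsilon I$ and let $\epsilon\searrow0$. The limit is justified because eigenvalues are continuous and $f$ is continuous on $[0,\infty)$, by convexity and the assumption at $0$.
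\end{proof}

As in \cite{Yue}, a statement about singular values follows by passing to Gram matrices.

\begin{thm}\label{thm:rect}
Let $f$ be convex in $\log s$, and let $X,Y\in\RR^{m\times n}$ have rank $m\le n$. Then,
\[
\sum_{i=1}^m f\big(\sigma_i(X)\sigma_{m-i+1}(Y)\big)\le\sum_{i=1}^m f\big(\sigma_i(X^\top Y)\big)\le\sum_{i=1}^m f\big(\sigma_i(X)\sigma_i(Y)\big).
\]
The ranks may be smaller than $m$ when $f$ is also defined and right-continuous at $0$.
\end{thm}

\begin{proof}
Let $A=XX^\top$, $B=YY^\top$ and $Z=B^{\half}X$. We have $ZZ^\top=B^{\half}AB^{\half}$ and $Z^\top Z=(X^\top Y)(X^\top Y)^\top$, so $\lambda_i(B^{\half}AB^{\half})=\sigma_i^2(X^\top Y)$ for $i\le m$. Now apply Theorem~\ref{thm:main} to $f(\sqrt s)$, which is again convex in $\log s$.
\end{proof}

The restriction $m\le n$, which is not imposed in \cite[Theorem~4]{Yue}, is needed for the lower bound. For $X=(1,0)^\top$, $Y=(0,1)^\top$ and $f(s)=s$, we have $X^\top Y=0$ but $\sigma_1(X)\sigma_1(Y)=1$.

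\section{Applications}\label{sec:app}

\subsection{Euclidean Jordan Algebras}\label{subsec:EJA}

Yue asks at the end of \cite{Yue} whether Theorem~\ref{thm:Yue} extends to Euclidean Jordan algebras. Let $(\mathcal V,\circ)$ be such an algebra, with rank $n$ and unit $e$. Every $x\in\mathcal V$ can be written as $x=\sum_i\lambda_i(x)e_i$ for some Jordan frame $e_1,\dots,e_n$, and powers of $x$ are defined through this decomposition. We set $\det x=\prod_i\lambda_i(x)$ and write $x\succeq y$ if $x-y$ has non-negative eigenvalues. The role of the map $Y\mapsto XYX$ is played by the linear map $P_xy=2x\circ(x\circ y)-x^2\circ y$. We use the following standard facts; see \cite[Chapters~II-III]{FK} and \cite[Section~2]{TJG}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The eigenvalues are continuous, and $x\succeq y$ implies $\lambda_i(x)\ge\lambda_i(y)$ for every $i$.
\item $P_x$ preserves the order $\succeq$, $P_xe=x^2$, and $P_{x^{-1}}=P_x^{-1}$ for invertible $x$.
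\item $\det(P_xy)=(\det x)^2\det y$.
\end{enumerate}

\begin{coro}\label{coro:EJA}
Let $f$ be convex in $\log s$, and let $a,b\in\mathcal V$ have positive eigenvalues. Then,
\[
\sum_i f\big(\lambda_i(a)\lambda_{n-i+1}(b)\big)\le\sum_i f\big(\lambda_i(P_{b^{1/2}}a)\big)\le\sum_i f\big(\lambda_i(a)\lambda_i(b)\big).
\]
All $a,b\succeq0$ are allowed when $f$ is also defined and right-continuous at $0$.
\end{coro}

\begin{proof}
Let $c=P_{b^{1/2}}a=\sum_ic_ie_i$. By (ii) and (iii), the $c_i$ are positive with product $\det a\det b$, so we may again take $f=\log_+$. Set $\hat c=\sum_i\max\{c_i,1\}e_i$ and $z=P_{b^{-1/2}}\hat c$. Then, $z\succeq a$ and $z\succeq b^{-1}$ by (ii), and $\det z=\det\hat c/\det b$ by (iii). Together with (i), this gives \eqref{ineq:lower} for the eigenvalues of $a$, $b$ and $c$. Since $P_{(tb)^{-1/2}}c=a/t$, the upper bound follows exactly as in Section~\ref{sec:main}. For the last statement, use $a+\epsilon e$ and $b+\epsilon e$ and let $\epsilon\searrow0$.
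\end{proof}

The upper bound in Corollary~\ref{coro:EJA} also follows from the log-majorization inequality of Tao, Jeong and Gowda~\cite[Theorem~3.4]{TJG}, who adapted the splitting method to this setting. Their theorem does not state the lower bound.

\subsection{Affine-Invariant Distances on $\PP_n$}\label{subsec:dist}

For $q\ge1$ and $A,B\in\PP_n$, let $d_q(A,B)=\big(\sum_i|\log\lambda_i(B^{-\half}AB^{-\half})|^q\big)^{1/q}$. The case $q=2$ is the affine-invariant Riemannian distance. The following bounds are proved in \cite[Corollary~2]{Yue} by a case analysis of $sf'(s)$, with a separate limiting argument for $q=1$. Theorem~\ref{thm:main} covers all $q\ge1$ at once.

\begin{coro}
For $q\ge1$ and $A,B\in\PP_n$,
\[
\sum_i\Big|\log\frac{\lambda_i(A)}{\lambda_i(B)}\Big|^q\le d_q^q(A,B)\le\sum_i\Big|\log\frac{\lambda_i(A)}{\lambda_{n-i+1}(B)}\Big|^q.
\]
\end{coro}

\begin{proof}
Since $|x|^q$ is convex, Theorem~\ref{thm:main} applies to $f(s)=|\log s|^q$ and the pair $(A,B^{-1})$.
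\end{proof}

\section{Conclusion}

Both halves of the matrix rearrangement inequality follow from one observation: $A$ and $B^{-1}$ have a common upper bound whose determinant can be read off from the spectrum of $B^{\half}AB^{\half}$. The argument involves only the order, congruences and the determinant, which is why it carries over to Euclidean Jordan algebras. It would be interesting to know whether the commutation of the optimizers, which Yue's variational proof obtains along the way, can be derived as briefly from this common upper bound.

\end{document}
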